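# Protecting Thematic Maps at All Bandwidths at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel smoothed map of a positive variable can be protected by adding noise, but the original guarantee under the $(p\%,\alpha)$ rule covers one bandwidth and one attack. We show that, for arbitrary public locations, the values can be masked once so that the maps at all bandwidths are jointly safe. The attacker knows the method and a fixed number of other values. He may use any linear attack that is exact on unprotected maps, or any attack at all if the log-values are independent with Lipschitz log-densities. The level $\alpha$ need only exceed the success rate that such prior knowledge allows by itself. For a prescribed continuous, compactly supported kernel with more than one square-integrable derivative, such as the Epanechnikov kernel, every smoothed total changes by at most a constant times the largest value under the kernel. The constant is large, but independent of the population. The error decreases where comparable units are crowded, and for radial kernels in this class we determine the optimal worst-case exponent. For radial kernels with less than one derivative, bounded error is impossible.

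## 1 Introduction

Statistical institutes increasingly show spatial data as smooth maps, which do not depend on a division into regions [11,22]. Users of such maps want to zoom in and out, and each zoom level calls for its own bandwidth. Zooming, and the presence of several units at one address, are among the concerns of recent work on spatial disclosure risk [21].

The closest earlier work is that of Hut, Goseling, van Lieshout, de Wolf and de Jonge [10]. They introduced the $(p\%,\alpha)$ rule, a probabilistic version of the $p\%$ rule for tables [9], and found a level of Gaussian noise that meets it. Their guarantee concerns a single bandwidth and an attacker who inverts one particular linear system. The locations must be distinct, and the kernel must be a covariance function, which excludes the Epanechnikov kernel. Moreover, the most exposed unit sets the noise level for the whole region. They mention other attackers, coinciding locations and the effect of the bandwidth on utility as topics for further research.

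Differentially private methods exist for kernel estimates [7], heat maps [5] and skewed business data [8,20], and also with bounded noise [3]. They guard against an attacker who knows all values but one. Another approach is to perturb the microdata once and derive every publication from the result [4]. With independent perturbations, a total of $n$ comparable values then has an error of about $\sqrt n$ contributions. Balancing the noise within given table cells reduces this [13], but a zoomable map has no given cells.

In this paper, we show that for sufficiently smooth kernels the noise can be balanced at all places and all scales simultaneously. Against the attackers of Sect. 3, who have a fixed number of insiders, every smoothed total then has an error of at most a constant times the largest value in its window. Up to the constant, this is the noise that the largest unit would need if it were published alone. For radial kernels, we also locate the critical smoothness and find the best worst-case exponent with which the error falls in crowded areas.

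Several ingredients come from elsewhere. Calibrating noise on a noisy copy of the data is done in [20], and using the attacker's uncertainty about other units is the idea of [2]. Cancellation between neighbours is used for kernel discrepancy in [16]. For the Gaussian kernel at one bandwidth, Tai [19] found signs with bounded kernel sums, without a confidentiality requirement. The Khatri–Šidák inequality is a familiar tool in vector balancing [6]. Our lower bounds adapt the Fourier method of [1] and the trace norm argument of [14].

Sect. 2 fixes the notation and Sect. 3 describes the attackers. The method and the results are stated in Sect. 4 and proved in Sects. 5 and 6. We apply them to the common kernels in Sect. 7 and discuss limitations in Sect. 8.

## 2 Preliminaries and Notation

A population consists of units $i=1,\dots,N$ with public locations $r_i\in\mathbb R^2$, which may coincide, and confidential values $g_i>0$. A *kernel* is a bounded, non-negative, symmetric function $k$ with integral 1 that vanishes outside the closed unit disc. The Gaussian kernel will be named explicitly when it is used. With $k_{r,h}(y)=k((r-y)/h)$, the smoothed total and the kernel weighted average are

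$$S(r,h)=\sum_i g_i\,k_{r,h}(r_i),\qquad m_h(r)=\frac{S(r,h)}{\sum_i k_{r,h}(r_i)} .$$

The denominator is public, so we work with $S$. A *method* publishes a jointly measurable random function $\tilde S$, with error $\Delta=\tilde S-S$. A *masking* replaces the values by random real numbers $\tilde g_i$ and computes $\tilde S$ from these, for any kernel and bandwidth.

We call the closed disc with centre $r$ and radius $h$ a *window*, and write $G(r,h)$ for the largest value in it. A maximum over an empty set is 0.

To measure crowding, fix an integer $\nu$. Let $\rho_i$ be the distance from unit $i$ to the $\nu$-th nearest other unit with value at least $g_i/2$, or $\infty$ if there are fewer than $\nu$ such units. Put

$$\rho(r,h)=\max\{\rho_i:\ \|r_i-r\|\le h+\rho_i,\ g_i\le \nu\,G(r,h)\},\qquad t(r,h)=\min\{1,\rho(r,h)/h\}. \tag{1}$$

For example, on a large square grid with values within a factor 2 of each other, $t$ is of order $n^{-1/2}$ for a window inside the grid that holds $n$ units.

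Smoothness is measured with the Fourier transform $\hat k(\omega)=\int k(y)e^{-\mathrm i\omega\cdot y}\,dy$.

**Definition 1.** *A kernel has* order $\gamma>-1$ *if $\int_{\|\omega\|>R}|\hat k(\omega)|^2\,d\omega=O(R^{-2-2\gamma})$ as $R\to\infty$.*

A kernel of order $\gamma$ also has every lower order. Having some positive order is equivalent to lying in an $L^2$ Sobolev space of exponent greater than 1.

Lastly, $d_{TV}$ denotes total variation distance. The letter $C$ denotes positive constants that may change from line to line. They never depend on $N$, the locations, the values, $r$ or $h$.

## 3 Motivation and Attacker Scenarios

We use the sensitivity rule of [10].

**Definition 2.** *Let $0<p<100$ and $0<\alpha<1$. A method is* safe according to the $(p\%,\alpha)$ rule *in a scenario if, for every unit $i$ and every estimate $\hat g_i$ that the scenario allows,*

$$P\{|\hat g_i-g_i|<p\,g_i/100\}\le\alpha .$$

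Since this rule is relative, the size of the noise must depend on the confidential values, and it may reveal them. In [10], the published total is $S(r,h)+\epsilon(r)$, where $\epsilon$ is a centred Gaussian field with covariance $\sigma^2k((r-s)/h)$. The smallest level allowed there is

$$\sigma=\frac{p}{100\,\Phi^{-1}((1+\alpha)/2)}\max_i\frac{g_i}{\sqrt{(K_h^{-1})_{ii}}}, \tag{2}$$

where $K_h=(k((r_i-r_j)/h))_{i,j}$ and $\Phi$ is the standard normal distribution function.

**Theorem 1.** *Suppose that this method is used with the Gaussian kernel, distinct locations and the level (2). An attacker who reads the plot exactly on an open set containing the locations can, with probability one, compute upper bounds $\hat g_i\ge g_i$ that are exact for each unit attaining the maximum in (2).*

*Proof.* Extend $r_1,\dots,r_N$ to an infinite sequence of distinct points of the open set. For $n>N$, let $U_nf=f(r_n)-\sum_{j<n}\theta_{nj}f(r_j)$, with weights that make $U_n\epsilon$ uncorrelated with $\epsilon(r_j)$ for all $j<n$. These weights do not depend on $\sigma$. The condition says that $U_n$ annihilates $k((\cdot-r_j)/h)$ for $j<n$, so $U_n$ annihilates $S(\cdot,h)$.

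The attacker thus observes the independent centred normal variables $U_n\epsilon$, whose variances are known positive multiples of $\sigma^2$. The strong law of large numbers gives him $\sigma$. He then solves (2) for $g_i$ as if unit $i$ attained the maximum. □

This attack lies outside the scenario of [10], so it does not contradict the result proved there. It does show that the calibration needs protection too.

We consider two scenarios. In both, the attacker knows the locations and the method with all its parameters, and sees everything that is published. He also knows the values of a set $T$ of at most $c$ *insiders*, fixed in advance and not containing his target $i$.

**Scenario A.** The values are arbitrary and fixed. The estimate is any linear function of the published totals and the insiders' values that returns $g_i$, for every value vector, when applied to unprotected totals. The attack studied in [10] is of this kind.

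**Scenario B.** The estimate is any measurable function of the attacker's information. His prior knowledge is that the $\log g_j$ are independent with densities $f_j$, where each $\log f_j$ is $\kappa$-Lipschitz on $\mathbb R$. The probability is taken over the values and the noise, and safety is required for all such priors.

Some prior uncertainty is indispensable in Scenario B, since a constant guess would otherwise succeed. The $f_j$ may all differ, and the method does not know them. By conditioning, safety extends to mixtures of these priors. This covers, for instance, an arbitrary spatial trend in the log-values plus independent Laplace or logistic deviations of scale at least $1/\kappa$.

A guess succeeds when $\log g_i$ falls in a certain interval of length $L=\log\frac{100+p}{100-p}$. Under the prior $\frac\kappa2e^{-\kappa|u|}$, the attacker therefore succeeds with probability

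$$\alpha_0=1-e^{-\kappa L/2}$$

even if nothing is published. No method can meet a rule with $\alpha<\alpha_0$. For $p=10$ and $\kappa=1$ we have $\alpha_0\approx0.095$.

## 4 Proposed Method and Main Results

Our method lets each unit exchange random amounts with nearby units that are not much smaller. It has parameters $W,\lambda>0$, $M\in\mathbb N$ and $H\in(0,1)$. We put $\nu=(c+1)M$.

**Step 1: proxies.** Draw $v_i=\log g_i+\eta_i$, where the $\eta_i$ are independent with density $q(x)=\frac2W\cos^2(\pi x/W)$ on $[-W/2,W/2]$. Unit $i$ has *class* $\lfloor v_i\rfloor$. The *pool* of class $l$ is $P_l=\{j:v_j\ge l-W-1\}$, which contains the class itself. The noise will depend on the values through the proxies only.

**Step 2: transfers.** For a unit $i$ of class $l$, take the $\nu$ nearest other units in $P_l$, breaking ties by index. Let $d_i$ be the distance to the farthest of them, and split them by index into $c+1$ *teams* of size $M$. Each team $J$ defines a *transfer* $a$ owned by $i$. It has class $l(a)=l$ and a vector $b_a\in\mathbb R^N$ equal to $1$ at $i$, to $-1/M$ on $J$ and to $0$ elsewhere. If the pool is too small, we put $d_i=\infty$ and give $i$ a single transfer with an empty team. We write

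$$\mu_a(\varphi)=\sum_j b_{a,j}\,\varphi(r_j)$$

and regard $\mu_a$ as a signed measure on the plane.

**Step 3: amounts.** A *layer* of width $w\in\{2^n:n\in\mathbb Z\}$ consists of the transfers of one class whose owners satisfy $w/2<d_i\le w$. In each layer, with $w$ as the unit of length, define

$$\Lambda=I+\Gamma,\qquad \Gamma_{aa'}=\int\hat\mu_a(\omega)\,\overline{\hat\mu_{a'}(\omega)}\,\|\omega\|^{-2-2H}\,d\omega . \tag{3}$$

The amounts $\xi_a$ of the layer are obtained from a centred Gaussian vector with covariance $\Lambda^{-1}$, by conditioning it on a list of error bounds and rescaling it. The list is given in the proof of Lemma 3. Different layers are drawn independently. Transfers with $d_i\in\{0,\infty\}$ receive independent uniform amounts in $[-1,1]$. The masked values are

$$\tilde g=g+\lambda\sum_a e^{l(a)}\,\xi_a\,b_a . \tag{4}$$

In [10], the attacker's errors have covariance proportional to $K_h^{-1}$. In (3), the place of $K_h$ is taken by a matrix built from the covariance of a fractional Brownian field, which favours no bandwidth.

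**Theorem 2.** *Fix $0<p<100$, $\kappa>0$, $\alpha_0<\alpha<1$, an integer $c\ge0$ and $0<H<1$. Let $\mathcal K$ be a finite list of continuous kernels, each with a given order in $(0,H)$. The parameters can be chosen so that, for every population, the masking (4) is unbiased and has the following properties, where $G=G(r,h)$ and $t=t(r,h)$.*

1. *Publishing all masked values, and hence all maps, is safe according to the $(p\%,\alpha)$ rule in Scenarios A and B.*
2. *For every continuous kernel of order $\gamma\in(0,H)$, whether in $\mathcal K$ or not, and for all $r$ and $h$,*
$$\big(E\,\Delta(r,h)^2\big)^{1/2}\le C\,G\,t^{\gamma}.$$
3. *For every kernel in $\mathcal K$, with its given order $\gamma$, it holds with probability one that*
$$|\Delta(r,h)|\le C\,G\,t^{\gamma}\sqrt{1+\log(1/t)}\qquad\text{for all } r\in\mathbb R^2,\ h>0 .$$

*The last bound is read as 0 when $t=0$, and it implies $|\Delta(r,h)|\le C\,G(r,h)$. The constants depend only on the fixed quantities, the kernel and $\gamma$.*

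The converse applies to all methods, including those that treat each bandwidth separately, and it needs only Scenario A.

**Theorem 3.** *Let a method for a kernel $k$ be safe in Scenario A according to some $(p\%,\alpha)$ rule. For populations with all values equal to 1, write $\varepsilon(h)=\sup_r(E\,\Delta(r,h)^2)^{1/2}$.*

1. *Let $k$ be radial and $\gamma>-1$. If $\varepsilon(h)\le Ch^{-\gamma}$ for all $h\ge1$ on all sufficiently large square grids of unit spacing, then $k$ has order $\gamma$.*
2. *For every $\nu$ there is a population with all $\rho_i\le1$ on which $\varepsilon(h)\ge 1/(Ch)$ for all $h\ge1$.*
3. *If $k$ is continuous and positive at the origin, there is a population of $c+1$ units on which $\sup_h\varepsilon(h)\ge C^{-1}\log(c+2)$, with $C$ independent of $c$.*

Consider a continuous radial kernel and $0<\gamma<1$. Together, the theorems show that a safe method with root mean square error at most $CGt^\gamma$ on all populations exists *if and only if* the kernel has order $\gamma$. No kernel admits an exponent above 1. Hence, if the supremum $\gamma^*$ of the orders is positive, the supremum of the attainable exponents is $\min\{\gamma^*,1\}$.

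For a radial kernel with $\gamma^*<0$, even the bound $CG$ is impossible. For the kernels in part 3, that bound is also impossible against an attacker who knows all other values.

## 5 Proof of Theorem 2

We begin by showing that few long transfers reach any given place. The argument is the usual one for nearest neighbour graphs, see [15].

**Lemma 1.** *For every class, point $z$ and $R>0$, at most $D=336\,\nu(c+1)$ transfers of that class have an owner $i$ with $d_i\ge R/2$ and $\|r_i-z\|\le R+d_i$.*

*Proof.* By construction, at most $\nu$ units of the class, including $i$, lie at distance less than $d_i$ from $r_i$. The disc of radius $3R$ about $z$ is covered by 324 squares of side $R/3$. Each has diameter less than $R/2$, and so contains at most $\nu$ of the owners in question.

Divide the rest of the plane into 12 sectors of angle $\pi/6$ about $z$. In one sector, let $i$ be the farthest owner in question and $j$ any other, at distances $s_i\ge s_j>3R$ from $z$. Then

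$$\|r_i-r_j\|\le s_i-s_j+\tfrac\pi6s_j<s_i-R\le d_i .$$

Thus each sector also contains at most $\nu$ owners. Every owner has at most $c+1$ transfers. □

Next, we show that Gaussian noise can be forced to satisfy infinitely many bounds while each coordinate remains uncertain. The event on which we condition may be extremely unlikely. Only the bounds that involve the given coordinate matter. We write $\mathbf e_a$ for a coordinate vector.

**Lemma 2.** *Let $X$ be a centred Gaussian vector with covariance $\Lambda^{-1}$, let $\mathcal F$ be a countable family of linear functionals, and let $\beta<1$. Suppose that for every coordinate $a$,*

$$\sup_{F\in\mathcal F}|F(\mathbf e_a)|\le1,\qquad \sum_{F:\,F(\mathbf e_a)\ne0}P\{|F(X)|>\tfrac12\}\le\beta .$$

*Then $K=\{x:|F(x)|\le1\text{ for all }F\in\mathcal F\}$ has positive probability. If $Y$ has the law of $X$ given $X\in K$, then $E\,F(Y)^2\le E\,F(X)^2$ for every linear functional $F$, and*

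$$d_{TV}(Y,Y+s\mathbf e_a)\le\beta+|s|\sqrt{\Lambda_{aa}}+\tfrac12s^2\Lambda_{aa}\qquad\text{for }|s|\le\tfrac12 .$$

*Proof.* The Khatri–Šidák inequality [12,18], a special case of the Gaussian correlation inequality [17], states that

$$P\{X\in K',\ |F(X)|\le y\}\ge P\{X\in K'\}\,P\{|F(X)|\le y\}$$

for every closed, convex, origin-symmetric set $K'$, every linear $F$ and every $y\ge0$. Repeated use gives $P\{X\in K\}\ge\prod_{F\in\mathcal F}(1-P\{|F(X)|>1\})$. The subtracted probabilities are at most $\beta$ and have a finite sum, so the product is positive. Taking $K'=K$ gives

$$P\{|F(Y)|>y\}\le P\{|F(X)|>y\} \tag{5}$$

for every linear $F$, which proves the claim on second moments.

Let $\chi$ be the density of $Y$. The distance to be bounded equals $E\,(1-\chi(Y-s\mathbf e_a)/\chi(Y))_+$. If $Y-s\mathbf e_a\notin K$, then $|F(Y)|>1/2$ for some $F\in\mathcal F$ with $F(\mathbf e_a)\neq0$. By (5), this has probability at most $\beta$. Otherwise the ratio equals $\exp(s(\Lambda Y)_a-s^2\Lambda_{aa}/2)$. We conclude by $(1-e^y)_+\le|y|$ and $E(\Lambda Y)_a^2\le E(\Lambda X)_a^2=\Lambda_{aa}$. □

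We can now construct the amounts of one layer.

**Lemma 3.** *Given $\nu$ and $0<\delta<1$, there is $\tau\in(0,\delta]$ such that every layer, of any width $w$, admits a symmetric random vector $\xi$ with all $|\xi_a|\le1$ and the following properties.*

- *(a) $d_{TV}(\xi,\xi+s\mathbf e_a)\le\delta$ for every transfer $a$ and $|s|\le\tau$.*
- *(b) For every continuous kernel of order $\gamma\in(0,H)$, all $r$ and all $h\ge w$, the sum $\sum_a\xi_a\mu_a(k_{r,h})$ has root mean square at most $C(w/h)^\gamma$.*
- *(c) For the kernels in $\mathcal K$, with probability one, this sum is at most $C(w/h)^\gamma\sqrt{1+\log(h/w)}$ in absolute value for all $r$ and all $h\ge w$.*

*Neither $\tau$ nor $C$ depends on the layer.*

*Proof.* Rescale so that $w=1$. Each $\mu_a$ is supported in the unit disc about its owner's location $y_a$, has total variation at most 2, and satisfies $|\hat\mu_a(\omega)|\le\min\{2,\|\omega\|\}$. As $0<H<1$, the matrix $\Gamma$ is well defined, real and positive semidefinite, and $\Lambda_{aa}\le C$. By Lemma 1, a unit disc contains $y_a$ for at most $D$ transfers $a$.

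*The basic estimate.* Let $\varphi=k_{r,h}$ with $h\ge1$ and $k$ as in (b). We claim that, for every vector $x$,

$$\Big|\sum_ax_a\mu_a(\varphi)\Big|\le Ch^{-\gamma}\,(x^{\top}\Lambda x)^{1/2}. \tag{6}$$

Write $\varphi=\sum_{n\ge0}\varphi_n$, where $\hat\varphi_0$ is the restriction of $\hat\varphi$ to $\|\omega\|\le1$ and $\hat\varphi_n$ is its restriction to $2^{n-1}<\|\omega\|\le2^n$. Since $|\hat\varphi(\omega)|=h^2|\hat k(h\omega)|$, Definition 1 and the Cauchy–Schwarz inequality give, for $n\ge1$,

$$\|\varphi_n\|_2\le Ch^{-\gamma}2^{-n(1+\gamma)},\qquad\|\hat\varphi_n\|_1\le Ch^{-\gamma}2^{-n\gamma}. \tag{7}$$

In particular, the series converges uniformly to the continuous function $\varphi$.

For the low frequencies, we sum over dyadic annuli and use $\gamma<H$ to obtain

$$\int|\hat\varphi_0|^2\|\omega\|^{2+2H}d\omega=h^{-2H}\int_{\|\omega\|\le h}|\hat k|^2\|\omega\|^{2+2H}d\omega\le Ch^{-2\gamma}.$$

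Fourier inversion and Cauchy–Schwarz now give $|\sum_ax_a\mu_a(\varphi_0)|\le Ch^{-\gamma}(x^\top\Gamma x)^{1/2}$.

For $n\ge1$, take a fixed Schwartz function $\psi$ with $\hat\psi=1$ on the unit disc, and put $\psi_n=4^n\psi(2^n\cdot)$. Then $\varphi_n=\varphi_n*\psi_n$, so $|\varphi_n|^2\le\|\psi\|_1\,(|\varphi_n|^2*|\psi_n|)$. For $\|y-y_a\|\le1$ we have $|\psi_n(y-z)|\le C4^n(1+\|y_a-z\|)^{-3}$. The bounded density of the $y_a$ gives $\sum_a(1+\|y_a-z\|)^{-3}\le C$ for all $z$. Hence

$$\sum_a\mu_a(\varphi_n)^2\le C4^n\|\varphi_n\|_2^2\le Ch^{-2\gamma}2^{-2n\gamma}.$$

It follows that $|\sum_ax_a\mu_a(\varphi_n)|\le Ch^{-\gamma}2^{-n\gamma}\|x\|$, and summing over $n$ proves (6).

Let $X$ be centred Gaussian with covariance $\Lambda^{-1}$. The variance of $u^\top X$ is $\sup_{x\ne0}(u^\top x)^2/x^\top\Lambda x$. Thus (6) implies the first of the bounds

$$\operatorname{Var}\Big(\sum_aX_a\mu_a(\varphi)\Big)\le Ch^{-2\gamma},\qquad|\mu_a(\varphi)|\le Ch^{-\gamma}, \tag{8}$$

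and taking $x=\mathbf e_a$ gives the second. Also, (7) with $h=1$ shows that $k$ is Hölder continuous:

$$|k(y)-k(y')|\le C\sum_{n\ge0}2^{-n\gamma}\min\{1,2^n\|y-y'\|\}\le C\|y-y'\|^\gamma. \tag{9}$$

*The conditioning.* For $k\in\mathcal K$ of order $\gamma$ and $n\ge0$, put $\epsilon_n=4^{-n/\gamma}$ and define the net

$$\mathcal N_n=\epsilon_n\mathbb Z^2\times\big((2^n+\epsilon_n\mathbb Z)\cap[2^n,2^{n+1})\big).$$

For a large constant $A\ge1$, let $\mathcal F$ consist of the functionals $x\mapsto x_a/A$ together with

$$x\mapsto\frac{2^{n\gamma}}{A\sqrt{n+1}}\sum_ax_a\mu_a(k_{r,h}),\qquad k\in\mathcal K,\ n\ge0,\ (r,h)\in\mathcal N_n. \tag{10}$$

By (8), a functional in (10) is at most $C/A$ in absolute value on each $\mathbf e_a$, and its variance at $X$ is at most $C/(A^2(n+1))$. It vanishes on $\mathbf e_a$ unless $\|r-y_a\|\le2^{n+1}+1$. For given $a$, $k$ and $n$, this leaves at most $C(2^n/\epsilon_n)^3\le e^{C(n+1)}$ functionals. Moreover, $\operatorname{Var}X_a\le1$. The sum in Lemma 2 is therefore at most

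$$2e^{-A^2/8}+2\sum_{n\ge0}\exp\big(C(n+1)-A^2(n+1)/C\big),$$

with $C$ independent of $A$. We fix $A$ so large that Lemma 2 applies with $\beta=\delta/2$, and set $\xi=Y/A$.

The vector $\xi$ is symmetric and $|\xi_a|\le1$. Property (a) holds for small $\tau$, because $\Lambda_{aa}\le C$. Property (b) follows from (8) and the second moment bound of Lemma 2.

For (c), let $2^n\le h<2^{n+1}$ and choose $(r',h')\in\mathcal N_n$ with $\|r-r'\|\le\epsilon_n$ and $|h-h'|\le\epsilon_n$. At $(r',h')$ the sum is at most $2^{-n\gamma}\sqrt{n+1}$ in absolute value. By (9),

$$\|k_{r,h}-k_{r',h'}\|_\infty\le C(\epsilon_n2^{-n})^\gamma=C4^{-n}2^{-n\gamma}.$$

At most $C4^n$ transfers meet either window, and $|\xi_a|\le1$. The sums at $(r,h)$ and $(r',h')$ thus differ by at most $C2^{-n\gamma}$. □

The last lemma says that the proxies reveal little, and that a team can absorb a change in the target's value.

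**Lemma 4.** *Given $\delta>0$, there is a $W$ such that the following holds in Scenario B for all sufficiently large $M$. The choices depend only on $p$, $\kappa$ and $\delta$.*

- *(a) An estimate computed from the proxies and independent randomness lies within $p\%$ of $g_i$ with probability at most $\alpha_0+\delta$.*
- *(b) Condition on the proxies. If $J\subset P_l$ has $M$ elements and $|y|\le e^{l+1+W/2}$, then subtracting $y/M$ from each $g_j$, $j\in J$, changes their joint law by at most $\delta$ in total variation.*

*Proof.* (a) Let $I=[u_1,u_2]$ have length $L$, and let $I^+=[u_1-R,u_2+R]$. With $s=f_i(u_1)+f_i(u_2)$, the Lipschitz condition gives

$$\int_If_i\le \frac s\kappa\,(e^{\kappa L/2}-1),\qquad\int_{I^+\setminus I}f_i\ge \frac s\kappa\,(1-e^{-\kappa R}).$$

Hence $\int_If_i\le\alpha_R\int_{I^+}f_i$, where $\alpha_R=(e^{\kappa L/2}-1)/(e^{\kappa L/2}-e^{-\kappa R})$ tends to $\alpha_0$ as $R\to\infty$.

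Put $q^*(x)=q(x)+\int_{|z|\le L+R}|q'(x+z)|\,dz$. This function has integral $1+8(L+R)/W$, and $q(v-u')\le q^*(v-u)$ whenever $u'\in I$ and $u\in I^+$.

The other proxies and the extra randomness are independent of $(g_i,v_i)$, so we may fix them. The estimate then determines an interval $I(v_i)$ of length $L$, and it succeeds with probability at most

$$\int\!\!\int_{I(v)}f_i(u)\,q(v-u)\,du\,dv\le\alpha_R\int\!\!\int f_i(u)\,q^*(v-u)\,du\,dv=\alpha_R\Big(1+\frac{8(L+R)}W\Big).$$

It remains to choose first $R$ and then $W$ large.

(b) Given the proxies, the values are independent. The density $\bar f_j$ of $g_je^{-v_j}$ is proportional to

$$x^{-1}f_i^{(j)}(x)\cos^2(\pi\log x/W),\qquad\text{where } f_i^{(j)}(x):=f_j(v_j+\log x),$$

on $[e^{-W/2},e^{W/2}]$. Since $\log f_j$ is $\kappa$-Lipschitz and the cosine vanishes at both endpoints, $\sqrt{\bar f_j}$ is Lipschitz on $\mathbb R$, with a constant depending only on $\kappa$ and $W$. Its support lies in a fixed interval, so a shift by $s$ changes it by at most $C|s|$ in $L^2$.

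The shift in question is $s=ye^{-v_j}/M$, and $j\in P_l$ gives $|s|\le e^{2+3W/2}/M$. The squared $L^2$ distance between square roots of densities is subadditive over independent coordinates, and the distance itself bounds $d_{TV}$. The joint law therefore changes by at most $C/\sqrt M$, with $C$ independent of $M$. □

**Choice of parameters.** Put $\delta=(\alpha-\alpha_0)/3$ and $n_0=\lceil1/\delta\rceil$. Take $W$ and $M\ge e^{2W+2}$ from Lemma 4, and then $\tau$ and the amounts from Lemma 3. Set $\lambda=2n_0e^{1+W/2}/\tau$.

Property (a) of Lemma 3 also holds for the uniform amounts, since $\tau\le\delta$. By independence, it holds for the vector $\xi$ of all amounts, given the proxies. This vector is symmetric, so the masking is unbiased.

In both scenarios we condition on the proxies. Let the target $i$ have class $l$, so that $g_i\le e^{l+1+W/2}$. Either $i$ has $c+1$ disjoint teams or it has an empty one. In both cases it owns a transfer $a$ whose team $J$ contains no insider.

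**Safety in Scenario A.** Write $Z=\tilde g-g$. The part of the attack that acts on the totals is a linear function of the underlying value vector. By exactness, it is $g\mapsto g_i-\sum_{j\in T}\theta_jg_j$, where the $\theta_j$ are the weights given to the insiders' values. Hence

$$\hat g_i-g_i=Z_i-\sum_{j\in T}\theta_jZ_j .$$

In this expression, $\xi_a$ has coefficient $\lambda e^l$. For $0\le n<n_0$, adding $2ng_i/(\lambda e^l)\le\tau$ to $\xi_a$ thus adds $2ng_i$ to the error. The $n_0$ events $\{|\hat g_i-g_i+2ng_i|<pg_i/100\}$ are disjoint, and each has probability at least the success probability minus $\delta$. The success probability is therefore at most $1/n_0+\delta\le\alpha$.

**Safety in Scenario B.** Given the proxies, $g_i$, the other values and $\xi$ are independent. The observation $(\tilde g,(g_j)_{j\in T})$ is unchanged by the substitution

$$g\mapsto g+y\,b_a,\qquad\xi\mapsto\xi-\frac{y}{\lambda e^l}\,\mathbf e_a .$$

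For any possible value $x$ of $g_i$, take $y=e^{v_i}-x$, so that $|y|\le e^{l+1+W/2}$. The substitution turns $g_i=x$ into $g_i=e^{v_i}$. By Lemmas 3(a) and 4(b), it changes the joint law of $\xi$ and the other values by at most $2\delta$.

The law of the observation given $g_i=x$ is thus within $2\delta$ of a law that depends on the proxies alone. Feeding the attacker a sample from the latter law changes his success probability by at most $2\delta$, and produces an estimate covered by Lemma 4(a). He therefore succeeds with probability at most $\alpha_0+3\delta=\alpha$. This proves part 1.

**The error bounds.** Condition on the proxies and fix a window. By (4),

$$\Delta(r,h)=\lambda\sum_le^l\sum_{a:\,l(a)=l}\xi_a\,\mu_a(k_{r,h}). \tag{11}$$

Call a transfer *active* if $\mu_a(k_{r,h})\neq0$. Suppose that $i$, of class $l$, owns an active transfer. Then $d_i>0$, $\|r_i-r\|\le h+d_i$, and the window contains a unit of $P_l$. The last fact gives

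$$e^l\le e^{3W/2+1}G,\qquad g_i\le e^{2W+2}G\le\nu G. \tag{12}$$

Every unit $j$ with $g_j\ge g_i/2$ has $v_j\ge v_i-W-1$ and so lies in $P_l$. Hence $d_i\le\rho_i$, and (1) gives $d_i\le\rho(r,h)$. If $t=0$, there are consequently no active transfers.

Suppose that $t>0$, and consider one class and a kernel in $\mathcal K$. A layer of width $w\le h$ with an active transfer has $w/h\le\min\{1,2t\}$. Summing Lemma 3(c) over these dyadic widths gives at most $Ct^\gamma\sqrt{1+\log(1/t)}$.

All other active transfers of the class have $d_i>h/2$, so they occur only if $t>1/2$. By Lemma 1 there are at most $D$ of them, and each contributes at most $2\|k\|_\infty$.

Each inner sum in (11) is thus at most $Ct^\gamma\sqrt{1+\log(1/t)}$ in absolute value. By (12), the factors $e^l$ of the classes that occur add up to at most $CG$. This proves part 3. The same argument, with Lemma 3(b) and Minkowski's inequality, proves part 2. □

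## 6 Proof of Theorem 3

As all values are 1, safety implies that every attack allowed in Scenario A has mean square error at least $c_0=(1-\alpha)(p/100)^2$.

**Part 1.** Let $R\ge15$ and take a sufficiently large grid $\{1,\dots,n\}^2$ with $n\ge R$. Equip $[-R,n+R]^2\times[R/15,R/3]$ with the measure $dr\,dh/h$. In the corresponding $L^2$ space, the hypothesis gives $E\|\Delta\|^2\le Cn^2R^{-2\gamma}$.

The functions $(r,h)\mapsto k_{r,h}(r_j)$ are linearly independent, as one sees by taking Fourier transforms in $r$. Fitting them to $\tilde S$ by least squares is therefore an attack in Scenario A, and its errors $Z_j$ satisfy $EZ_j^2\ge c_0$. The function $\sum_jZ_jk_{r,h}(r_j)$ is an orthogonal projection of $\Delta$, and it vanishes for $r$ outside the chosen square. With $\hat Z(\omega)=\sum_jZ_je^{-\mathrm i\omega\cdot r_j}$, Plancherel's theorem gives

$$\|\Delta\|^2\ge\frac1{4\pi^2}\int|\hat Z(\omega)|^2\int_{R/15}^{R/3}h^4\,|\hat k(h\omega)|^2\,\frac{dh}h\,d\omega .$$

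We restrict $\omega$ to $[2\pi,4\pi]\times[0,2\pi]$. This square is a full period of $\hat Z$, so $|\hat Z|^2$ integrates over it to $4\pi^2\sum_jZ_j^2$. On the square we have $6\le\|\omega\|\le15$, so $h\|\omega\|$ sweeps out all of $[R,2R]$. As $k$ is radial, the inner integral is at least $C^{-1}R^2B(R)$, where $B(R)=\int_{R\le\|\omega\|\le2R}|\hat k|^2$.

Taking expectations yields $c_0n^2R^2B(R)\le Cn^2R^{-2\gamma}$, that is, $B(R)\le CR^{-2-2\gamma}$. Summing over dyadic multiples of $R$ shows that $k$ has order $\gamma$.

**Part 2.** Place $\nu$ units at the origin and the target at $(1,0)$. Write $r=(x,y)$. Since $k$ is symmetric with integral 1, the estimate

$$h^{-2}\int_{\|r\|\le h+1}x\,\tilde S(r,h)\,dr$$

is exact on unprotected totals. By Minkowski's inequality, its root mean square error is at most $8\pi h\,\varepsilon(h)$ for $h\ge1$. This must be at least $\sqrt{c_0}$.

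**Part 3.** Let $N=c+1$ and $r_j=(Q^{2j},0)$. The attacker reads the totals at the origin for the bandwidths $Q^{2n+1}$, $n=1,\dots,N$. Their unprotected values form a vector $Ug$. As $Q\to\infty$, the matrix $U$ tends to $k(0)$ times the lower triangular matrix of ones. The latter matrix has singular values

$$\Big(2\sin\frac{(2j-1)\pi}{4N+2}\Big)^{-1}\ge\frac N{\pi j},\qquad j=1,\dots,N,$$

see [14]. For large $Q$, the sum $\|U\|_*$ of the singular values of $U$ is thus at least $k(0)N\log(N+1)/4$.

Let $\bar\varepsilon>0$ be any finite upper bound on $\sup_h\varepsilon(h)$. Let $V$ be the second moment matrix of the $N$ errors plus $\bar\varepsilon^2I$, so that $\operatorname{tr}V\le2N\bar\varepsilon^2$. Write $u_i$ for column $i$ of $U$.

For target $i$, the attacker takes all other units as insiders. He subtracts their contributions and applies the fixed weights $V^{-1}u_i/(u_i^\top V^{-1}u_i)$. This attack is exact on unprotected totals, and its mean square error is at most $1/(u_i^\top V^{-1}u_i)$. Hence $u_i^\top V^{-1}u_i\le1/c_0$ for all $i$. In terms of Frobenius norms,

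$$\|U\|_*\le\|V^{1/2}\|_F\,\|V^{-1/2}U\|_F\le N\bar\varepsilon\sqrt{2/c_0}.$$

Comparing the two bounds on $\|U\|_*$ completes the proof. □

## 7 Case Study: The Common Kernels

The kernel proportional to $(1-\|r\|^2)^s$ on the unit disc has Fourier transform proportional to $J_{s+1}(\|\omega\|)/\|\omega\|^{s+1}$. By the asymptotics of the Bessel function, its largest order is $s-1/2$. Theorems 2 and 3 give the following picture for the root mean square error.

| Kernel | Largest order | Attained on every population | Excluded for every safe method |
|---|---|---|---|
| Uniform ($s=0$) | $-1/2$ | no bound claimed | $CG$; on grids, even $Ch^{\theta}$ with $\theta<1/2$ |
| Epanechnikov ($s=1$) | $1/2$ | $CGt^{1/2}$ | $CGt^\gamma$ with $\gamma>1/2$ |
| Quartic ($s=2$) | $3/2$ | $CGt^\gamma$, any fixed $0<\gamma<1$ | $CGt^\gamma$ with $\gamma>1$ |

The uniform kernel gives ordinary totals over discs. Thus no safe method can offer totals over freely chosen regions with bounded error, whereas Epanechnikov maps can be offered in this way.

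On a large grid of comparable values with $n$ units per interior window, the relative error of the Epanechnikov average $m_h$ is $O(n^{-3/4})$ in root mean square. Independent perturbation of the values gives order $n^{-1/2}$.

Because Theorem 2 covers all bandwidths at once, it also extends to the Gaussian kernel.

**Corollary 1.** *Let $\mathcal K$ in Theorem 2 contain the Epanechnikov kernel. With probability one, the totals for the Gaussian kernel satisfy*

$$|\Delta(r,h)|\le C\max_i\,g_i\exp\Big(-\frac{\|r-r_i\|^2}{4h^2}\Big)\qquad\text{for all }r,h.$$

*Moreover, $|\Delta(r,h)|\le C\,S(r,h)$ for all $r$ and $h$ and for all kernels, including the Gaussian one.*

*Proof.* We have $e^{-x}=\int_0^\infty se^{-s}(1-x/s)_+\,ds$ for $x\ge0$. With $x=\|r-r_i\|^2/(2h^2)$, this writes the Gaussian kernel as a mixture of Epanechnikov kernels with bandwidths $h\sqrt{2s}$. The error is thus at most $C\int_0^\infty se^{-s}G(r,h\sqrt{2s})\,ds$, and $G(r,h\sqrt{2s})$ is at most $e^{s/2}$ times the stated maximum.

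For the second claim, apply Theorem 2(3) to a window centred at one location and containing no other. It shows that the sum of the values at that location changes by at most $C$ times itself. Summing over locations with non-negative weights gives the result. □

In particular, the relative error of the plotted average stays bounded where the population is sparse. This is where the noise of [10] can produce extreme values.

## 8 Discussion

We have shown that one masking makes the maps at all bandwidths safe in Scenarios A and B. For sufficiently smooth kernels, its error is governed by the largest nearby value. Coinciding locations and arbitrarily skewed values need no special treatment. The proof of safety allows the attacker to see the proxies, so these and the resulting noise distribution may be published. In Scenario B the bound even holds conditionally on the proxies of all other units, so it does not rely on unfavourable neighbourhoods being improbable.

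Our results establish what is possible, but do not yet give a production method. The constants are very large, especially when $\alpha$ is close to $\alpha_0$. Masked values may be negative, so a plot may have to be clipped at zero. The conditioned distributions are log-concave, but we have not analysed the cost of sampling from them. Also, optimality refers to the worst population. For one favourable population and one bandwidth, much less noise may suffice.

The attacker model has limits as well. Locations are not protected, insiders are fixed in advance, and all publications must be derived from the same masked values. Scenario B does not include log-normal priors, whose log-densities are not Lipschitz.

Several questions remain. We do not know whether bounded error is possible at the critical smoothness $\gamma^*=0$, whether the exponent 1 is attained, or whether the logarithm in Theorem 2(3) is needed. It would also be useful to know whether the cost of $c$ insiders can be brought down to the logarithmic lower bound of Theorem 3(3).
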